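# A Maximum Principle and Global Optimality Conditions for Nonlinear Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal trajectories of a zero-sum differential game may all violate the Pontryagin maximum principle. We show that they satisfy it collectively. Consider a game of fixed duration with compact control sets, dynamics that are $C^1$ in the state and satisfy a growth condition and the Isaacs condition, and a Lipschitz payoff. For any pair of optimal strategies, there is a probability distribution on their common trajectories under which the maximum principle holds for both players, with the adjoint vector replaced by its conditional expectation given the past. No regularity of the strategies or of the value function is assumed. If each player steers a separate group of coordinates and the payoff is terminal and $C^1$, then a nondegenerate form of this principle, imposed on a whole level set of the guaranteed payoff, is sufficient for global optimality. Finally, we construct a deterministic linear game whose adjoint vector is necessarily a time-changed Brownian motion on a closed curve.

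**Key words:** Differential games, Pontryagin maximum principle, Global optimality, Martingales

## 1. Introduction

Two players steer the system

$$\dot x(t)=f(x(t),u(t),v(t)),\qquad x(0)=x_0\in\mathbb R^n, \tag{1.1}$$

on a fixed interval $[0,T]$. Their *controls* $\mathbf u,\mathbf v$ are measurable functions with values in compact subsets $\mathbb U,\mathbb V$ of Euclidean spaces. The first player wants a *payoff* $J(\mathbf x)$ of the trajectory $\mathbf x=\mathbf x_{\mathbf u,\mathbf v}$ to be large, and the second wants it to be small. The basic case is the *terminal payoff*

$$J(\mathbf x)=g(x(T)). \tag{1.2}$$

The first player may react to the opponent through a *nonanticipative map* $\mathbf u=\alpha[\mathbf v]$. This means that controls which agree almost everywhere on an interval $[0,t]$ receive answers which agree almost everywhere on it.

PROBLEM $(\mathcal G)$ *Maximize the guaranteed payoff $\inf_{\mathbf v}J(\mathbf x_{\alpha[\mathbf v],\mathbf v})$ over all nonanticipative maps $\alpha$.*

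The supremum $c$ in this problem is the *value* of the game.

When $\mathbb V$ is a point, $(\mathcal G)$ is an optimal control problem. For that case Clarke, Hiriart-Urruty and Ledyaev (1998) found a test of global optimality that avoids dynamic programming. A control is optimal if all relaxed controls with the same payoff satisfy a nondegenerate maximum principle. Any such test for games needs a maximum principle for games, and the obvious candidate is false.

That candidate, due to Isaacs (1965), says that $(u(t),v(t))$ is a saddle point of

$$H(p,x,u,v)=\langle p,f(x,u,v)\rangle$$

at $(p(t),x(t))$, where $\dot p=-H'_x$ and $p(T)=g'(x(T))$. It is valid when the value function is smooth. But consider a scalar game of a well-known type:

$$\dot x=(2-t)u+tv,\qquad |u|,|v|\le1,\qquad J=-x(2)^2,\qquad |x_0|<1. \tag{1.3}$$

The first player can enforce $x(1)=0$, after which the second can push the state a distance $1$ and no further. Thus $c=-1$. In the classical conditions $p$ is constant, and they give $x(2)=x_0$ if $p\ne0$ and $x(2)=0$ if $p=0$. No optimal trajectory satisfies them.

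The classical remedy is to assume a piecewise smooth structure and to derive junction conditions on each type of singular surface (Isaacs, 1965; Berkovitz, 1967; Bernhard, 1977; Melikyan, 1998). The general theories of Krasovskii and Subbotin (1988) and Evans and Souganidis (1984) need no such assumption. However, they describe the value function on the whole state space and do not provide an adjoint equation.

Example (1.3) suggests another remedy. Let the second player toss a coin at $t=1$ to choose the direction of the push. The conditional expectation of $g'(x(2))$ given the past is $0$ before the toss and $\mp2$ after it. With this adjoint variable the saddle point condition holds at all times. Our main result is that such a repair is always possible under Hypotheses A and B below.

MAXIMUM PRINCIPLE FOR GAMES. *For any two optimal strategies, one for each player, there is a random trajectory common to both along which the controls form a saddle point of $H(p(t),x(t),\cdot,\cdot)$. Here $p(t)$ is the conditional expectation of the classical adjoint vector, given the controls up to time $t$.*

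The game remains deterministic, and the probability distribution is a Lagrange multiplier. The precise statement is Theorem 2.1, which also covers payoffs depending on the whole trajectory. From it we obtain a level set test for games in which the players steer separate coordinates (Theorem 2.2). Section 4 shows that arcs and jumps do not suffice to describe the adjoint vector, since it can be forced to be a Brownian motion.

Several earlier ideas are close to ours. Measures on the set of worst cases are the multipliers of open-loop minimax control (Warga, 1972; Vinter, 2005), and martingale adjoint variables belong to stochastic control (Bismut, 1973). Auxiliary randomness is used to compute values of deterministic games in the method of stochastic program synthesis, where conditional expectations of a terminal covector appear for linear systems with convex costs (see Krasovskii and Krasovskii, 1995). For an approach to games through extremal problems, see also Ledyaev and Mishchenko (1988).

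Our Lemma 3.3 uses parabolic regularization (Fleming, 1964) and the nonlinear adjoint method of Evans (2010, 2014), who represented solutions of nonconvex Hamilton–Jacobi equations by measures. We use that method in the stochastic form of Cagnetti, Gomes and Tran (2011), who observed that dissipation in the momentum can survive as the viscosity vanishes. These works concern the Hamilton–Jacobi equation and the motions selected by its regularization. To our knowledge, a two-sided necessary condition for arbitrarily prescribed optimal strategies of a general nonlinear game is new, as is the example of Section 4.

## 2. Basic assumptions and main theorems

We write $\mathbb W=\mathbb U\times\mathbb V$ and $w=(u,v)$. The space of continuous functions from $[0,T]$ to $\mathbb R^n$, with the maximum norm, is $C^n$. Its dual consists of the $\mathbb R^n$-valued measures on $[0,T]$. Closed balls in the dual are compact and metrizable in the weak\* topology.

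HYPOTHESIS A.

A1. *Both $f$ and $f'_x$ are continuous on $\mathbb R^n\times\mathbb W$.*

A2. *For some constant $\kappa$, one has $\langle x,f(x,w)\rangle\le\kappa(1+|x|^2)$ for all $(x,w)$.*

A3. *(Isaacs condition.) For all $(p,x)$,*

$$\max_u\min_vH(p,x,u,v)=\min_v\max_uH(p,x,u,v)=:\mathcal H(p,x).$$

HYPOTHESIS B. *The payoff $J$ is Lipschitz on bounded subsets of $C^n$.*

Dynamics that are $C^1$ in time are included by adding a clock to the state. Hypothesis B admits the payoffs of pursuit under state constraints, such as $\max_t\min\{g_1(x(t)),\min_{r\le t}g_2(x(r))\}$ with locally Lipschitz $g_1,g_2$. We denote by $\partial J$ the generalized gradient of Clarke (1983). In the case (1.2) it consists of the measures $\xi\delta_T$ with $\xi\in\partial g(x(T))$.

By A3, the set $S(p,x)$ of saddle points is nonempty. It consists of the pairs $(u,v)$ such that

$$H(p,x,u',v)\le H(p,x,u,v')\quad\text{for all }(u',v')\in\mathbb W. \tag{2.1}$$

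It is a product of a subset of $\mathbb U$ and a subset of $\mathbb V$, and the graph of $S$ is closed.

A *relaxed control* $\mathbf m$ is a measurable function from $[0,T]$ to the probability measures on $\mathbb W$. Its trajectory solves

$$\dot x(t)=\tilde f(x(t),m(t)),\qquad x(0)=x_0, \tag{2.2}$$

where a tilde denotes the average over $w$. The set $\mathcal M$ of relaxed controls is compact and metrizable in the weak\* topology. Ordinary pairs $(\mathbf u,\mathbf v)$ are dense in it, and the trajectory depends continuously on $(x_0,\mathbf m)$ (Warga, 1972). Hence the set $\mathcal X\subset C^n$ of trajectories of (2.2) is compact.

We identify a strategy with the set of trajectories that it permits.

DEFINITION 2.1. A nonempty closed set $\mathcal A\subset\mathcal X$ is a *strategy of the first player* if for every $\varepsilon>0$ there is a nonanticipative $\alpha$ with $\operatorname{dist}(\mathbf x_{\alpha[\mathbf v],\mathbf v},\mathcal A)\le\varepsilon$ for all $\mathbf v$.

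A nonempty closed set $\mathcal B\subset\mathcal X$ is a *strategy of the second player* if for every $\varepsilon>0$ and every nonanticipative $\alpha$ there is a $\mathbf v$ with $\operatorname{dist}(\mathbf x_{\alpha[\mathbf v],\mathbf v},\mathcal B)\le\varepsilon$.

The closure of the set of trajectories of a single map $\alpha$ is a strategy of the first player. An arbitrary feedback of either player also defines a strategy, namely the set of limits of its sample-and-hold trajectories, against all controls of the opponent, as the step tends to zero (Krasovskii and Subbotin, 1988). Indeed, by compactness all trajectories with a small step are close to that set. A sample-and-hold rule of the first player is nonanticipative, and one of the second player can be played step by step against any $\alpha$.

For any strategies,

$$\Gamma(\mathcal A):=\min_{\mathcal A}J\le c\le\max_{\mathcal B}J.$$

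A strategy is *optimal* if the corresponding inequality is an equality. By compactness, the subsets $\{J\ge c\}$ and $\{J\le c\}$ of $\mathcal X$ are optimal strategies.

Given $\mathbf m$, let $\Phi(r,t)$ be the transition matrix of $\dot z=\tilde f'_x(x(t),m(t))z$. For a measure $\nu$, the classical *adjoint arc* is

$$\pi(t)=\int_{[t,T]}\Phi(r,t)^{\top}\nu(dr). \tag{2.3}$$

If $\nu=\xi\delta_T$, this means $\dot\pi=-\tilde H'_x(\pi,x,m)$ and $\pi(T)=\xi$.

Now let $(\mathbf m,\nu)$ be a random pair, with $\nu$ in a fixed ball. Let $(\mathcal F_t)$ be the filtration generated by the restrictions of $\mathbf m$ to $[0,t]$, completed and made right-continuous. Taking limits of averages over $[t-1/k,t]$, we may assume that $m(t)$ is progressively measurable. Put

$$p(t)=\mathbb E[\pi(t)\mid\mathcal F_t], \tag{2.4}$$

where the version chosen is the optional projection. For random quantities, "a.e." refers to the measure $dt\times\mathbb P$.

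DEFINITION 2.2. The pair $(\mathbf m,\nu)$ is a *random extremal* if $\nu\in\partial J(\mathbf x)$ almost surely and

$$m(t)\text{ is concentrated on }S(p(t),x(t))\quad\text{a.e.} \tag{2.5}$$

It is *carried* by a set of trajectories if $\mathbf x$ belongs to that set almost surely.

THEOREM 2.1. *Assume Hypotheses A and B, and let $\mathcal A$ and $\mathcal B$ be optimal strategies of the two players. Then $\mathcal A\cap\mathcal B$ carries a random extremal. If the payoff is terminal, so that $\nu=\xi\delta_T$, the extremal can be chosen to satisfy also*

$$\mathcal H(p(t),x(t))=\mathbb E[\mathcal H(\xi,x(T))\mid\mathcal F_t]\quad\text{a.e.} \tag{2.6}$$

For a terminal payoff, (2.4) implies that

$$p(t)+\int_0^t\tilde H'_x(p(r),x(r),m(r))\,dr$$

is a martingale. This replaces the adjoint equation, and (2.6) replaces the constancy of the Hamiltonian. For instance, if the extremal takes finitely many values, the classical equations hold between branching times. At a branching time, the incoming values of $p$ and $\mathcal H$ are means of the outgoing ones, with the same weights. If $g\in C^1$, then $p(t)\to g'(x(T))$ as $t\uparrow T$, so the multiplier is nontrivial whenever this gradient is nonzero.

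The theorem prescribes trajectories, and $\mathbf m$ is some relaxed control generating them. When there is only one common trajectory and it determines the controls, the randomness disappears.

COROLLARY 2.1. *In Theorem 2.1, let $\mathbb U,\mathbb V$ be convex and let $w\mapsto f(x,w)$ be affine and one-to-one for each $x$. Suppose that $\mathcal A\cap\mathcal B$ is a single trajectory $\bar{\mathbf x}$, with controls $\bar w(t)$. Then there is $\bar\nu\in\partial J(\bar{\mathbf x})$ whose adjoint arc satisfies $\bar w(t)\in S(\bar\pi(t),\bar x(t))$ for almost all $t$.*

*Proof.* The barycentre of $m(t)$ is $\bar w(t)$, so $\Phi$ is not random. Hence $\bar\pi=\mathbb E\pi=\mathbb Ep$ is the adjoint arc of $\bar\nu=\mathbb E\nu$, which lies in the convex weak\* compact set $\partial J(\bar{\mathbf x})$. The saddle sets are convex, so $\bar w(t)\in S(p(t),\bar x(t))$ a.e. Now take expectations in (2.1). □

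We turn to sufficiency. Call the system *split* if $x=(x^1,x^2)$ and

$$\dot x^1=f^1(x,u),\qquad \dot x^2=f^2(x,v).$$

Pursuit of one object by another has this form. The *level set* of a strategy $\bar{\mathcal A}$ is the family $\mathcal L(\bar{\mathcal A})$ of all strategies $\mathcal A$ of the first player with $\Gamma(\mathcal A)=\Gamma(\bar{\mathcal A})$. The *worst trajectories* of $\mathcal A$ are its elements with payoff $\Gamma(\mathcal A)$.

THEOREM 2.2. *Let the system be split and satisfy Hypothesis A, and let the payoff be (1.2) with $g\in C^1$. The following condition is necessary for optimality of $\bar{\mathcal A}$.*

*C1. For every $\mathcal A\in\mathcal L(\bar{\mathcal A})$, the worst trajectories of $\mathcal A$ carry a random extremal.*

*It is sufficient when combined with the following nondegeneracy condition.*

*C2. Each of these extremals can be chosen so that, on a set of positive measure $dt\times\mathbb P$,*

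$$\max_u\min_vH(p(t),x(t),u,v)>\min_u\min_vH(p(t),x(t),u,v).$$

As in optimal control, for a linear system with a concave payoff it is enough to examine the given strategy. The next statement is close to the value formulas of stochastic program synthesis.

PROPOSITION 2.1. *Let $f=Ax+f_1(u)+f_2(v)$ with $f_1,f_2$ continuous, and let $J$ be concave and satisfy Hypothesis B. Then a strategy of the first player is optimal if and only if its worst trajectories carry a random extremal.*

*Proof.* Necessity is Theorem 2.1 with $\mathcal B=\{J\le c\}$. For sufficiency we show that $c\le\mathbb EJ(\mathbf x)$ for every random extremal.

Take a partition $(t_k)$ of step $h$, and a finite subset of $\mathbb V$ whose image is an $h$-net of $f_2(\mathbb V)$. Define $v^h$ on $[t_k,t_{k+1})$ as the first point of this subset that minimizes $\langle e(t_k),f_2(v)\rangle$, where

$$e(t)=\int_0^t\big(f_2(v^h)-\tilde f_2(m)\big)dr.$$

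Then $\frac d{dt}|e|^2\le Ch$, so $\|e\|=O(\sqrt h)$. For any nonanticipative $\alpha$, the random controls $\mathbf v^h$ and $\mathbf u^h=\alpha[\mathbf v^h]$ take finitely many values and are adapted. Concavity and the variation of constants formula give

$$J(\mathbf x_{\mathbf u^h,\mathbf v^h})\le J(\mathbf x)+\int_0^T\langle\pi,f_1(u^h)-\tilde f_1(m)\rangle\,dt+O(\sqrt h).$$

In the expectation of the integral we may replace $\pi$ by $p$. The integrand then becomes nonpositive by (2.5). Hence $\alpha$ guarantees at most $\mathbb EJ(\mathbf x)$. □

## 3. Proofs of the main theorems

We first put (2.5) and (2.6) in a form that passes to weak limits. We then prove a mean value theorem, which expresses a difference of two values through a random extremal. Theorem 2.1 follows by applying it to two penalized games with the same value.

A *test* consists of:

- times $0\le t_1<t_2\le T$;
- a continuous function $\chi\ge0$ on $\mathcal M$ that depends only on the restriction of $\mathbf m$ to $[0,t_1]$;
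- a continuous function $b\ge0$ on $\mathbb W$ and a point $(u',v')\in\mathbb W$.

Put $D(x,w)=f(x,u',v)-f(x,u,v')$ and $\xi=\nu([0,T])$, and define

$$I_1=\chi(\mathbf m)\int_{t_1}^{t_2}dt\int_{\mathbb W}b(w)\langle\pi(t),D(x(t),w)\rangle\,m(t|dw),$$

$$I_2=\chi(\mathbf m)\int_{t_1}^{t_2}\big[\langle\pi(t),\dot x(t)\rangle-\mathcal H(\xi,x(T))\big]dt.$$

LEMMA 3.1. *The functionals $I_1,I_2$ are continuous in $(x_0,\mathbf m,\nu)$ for $\nu$ in a ball. A random pair satisfies (2.5) if and only if $\mathbb EI_1\le0$ for all tests. In that case it satisfies (2.6) if and only if $\mathbb EI_2=0$ for all tests.*

*Proof.* For a bounded measurable function $k$, Fubini's theorem gives

$$\int_0^T\langle\pi,k\rangle\,dt=\int_{[0,T]}\langle\Delta(r),\nu(dr)\rangle,\qquad \Delta(r)=\int_0^r\Phi(r,t)k(t)\,dt.$$

Along a convergent sequence of triples $(x_0,\mathbf m,\nu)$, both $\mathbf x$ and $\Phi$ converge uniformly. The functions $k$ occurring in $I_1,I_2$ converge weakly\* in $L^\infty$. Thus $\Delta$ converges uniformly, which proves continuity.

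The process

$$Y(t)=\int_{\mathbb W}b(w)\langle p(t),D(x(t),w)\rangle\,m(t|dw)$$

is bounded and progressively measurable, and $\mathbb EI_1=\mathbb E[\chi\int_{t_1}^{t_2}Y\,dt]$. By (2.1), condition (2.5) makes this nonpositive.

Conversely, suppose that it is nonpositive for all tests. By approximation in $L^1$, and by letting the left endpoint decrease to $t_1$, the same holds for every bounded $\mathcal F_{t_1}$-measurable $\chi\ge0$. Let $Y_h(t)$ be the mean of $Y$ over $[t-h,t]$. Then

$$\mathbb E\big[Y_h(t)^+\,Y_h(t+h)\big]\le0,\qquad h\le t\le T-h.$$

Integrating in $t$ and letting $h\to0$ gives $\mathbb E\int_0^T(Y^+)^2dt\le0$. So $Y\le0$ a.e. Using countable dense families of functions $b$ and points $(u',v')$, we obtain (2.5).

Under (2.5) we have $\langle p,\dot x\rangle=\mathcal H(p,x)$ a.e. The last assertion follows by the same argument, applied with both signs to the difference of the two sides of (2.6). □

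Write $\zeta=(p,x)$, and let $\nabla$ denote the gradient in $\zeta$.

LEMMA 3.2. *If $\mathcal H$ is differentiable at $\zeta$, then $\nabla\mathcal H(\zeta)\in\operatorname{co}\{\nabla H(\zeta,w):w\in S(\zeta)\}$.*

*Proof.* Fix a direction $e$ and choose $(u_r,v_r)\in S(\zeta+re)$ for $r\ge0$. The saddle inequalities give

$$\mathcal H(\zeta+re)-\mathcal H(\zeta)\le H(\zeta+re,u_r,v_0)-H(\zeta,u_r,v_0).$$

Along a sequence $r\downarrow0$, the points $(u_r,v_r)$ converge to some $(u_*,v_*)\in S(\zeta)$. Since $S(\zeta)$ is a product, it contains $(u_*,v_0)$. Dividing by $r$, we get $\langle\nabla\mathcal H(\zeta),e\rangle\le\langle\nabla H(\zeta,u_*,v_0),e\rangle$. The separation theorem completes the proof. □

LEMMA 3.3. *Assume Hypothesis A and let $g$ be locally Lipschitz. Let $V(a)$ be the value of the game with payoff (1.2) and initial state $a$. For any $a_0,a_1\in\mathbb R^n$ there is a random extremal, issuing from a point of the segment $[a_0,a_1]$, that satisfies (2.6) and*

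$$\mathbb E\langle\pi(0),a_1-a_0\rangle=V(a_1)-V(a_0). \tag{3.1}$$

*Proof.* All trajectories from the segment lie in the interior of some ball. Multiply $f$ and $g$ by a smooth nonnegative function of $x$ that has compact support and equals $1$ on this ball. This affects neither A3 nor the assertion. Below, $C$ denotes constants independent of $\varepsilon\in(0,1]$.

*Step 1: regularization.* Let $K$ and $g_\varepsilon$ be mollifications of $\mathcal H$ and $g$ with radius $\delta=\sqrt\varepsilon$. Then

$$|K'_p|\le C,\qquad |K'_x|\le C(1+|p|),\qquad |g'_\varepsilon|\le C,\qquad \varepsilon|\Delta g_\varepsilon|\le C\delta,$$

where $\Delta$ is now the Laplacian. Consider the problem

$$W_t+K(W_x,x)+\varepsilon\Delta W=0,\qquad W(T,\cdot)=g_\varepsilon. \tag{3.2}$$

First cut $K$ off for large $|p|$. Then (3.2) is a semilinear heat equation whose data have bounded derivatives of all orders, so it has a smooth solution with bounded derivatives. With $L=\partial_t+\langle K'_p(W_x,x),\partial_x\rangle+\varepsilon\Delta$, differentiation gives

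$$LW_x=-K'_x(W_x,x),\qquad LW_t=0. \tag{3.3}$$

The parabolic maximum principle and Gronwall's inequality give $|W_x|\le C$, independently of the cutoff. The cutoff can therefore be removed, and the second equation gives $|W_t|\le C$.

The value function of a game with bounded Lipschitz data is the unique bounded uniformly continuous viscosity solution of $W_t+\mathcal H(W_x,x)=0$, $W(T,\cdot)=g$ (Evans and Souganidis, 1984). By the bounds above and the stability of viscosity solutions (Crandall and Lions, 1983),

$$W(0,a_i)\to V(a_i)\quad\text{as }\varepsilon\to0,\qquad i=0,1.$$

Choose $a^\varepsilon\in[a_0,a_1]$ with

$$\langle W_x(0,a^\varepsilon),a_1-a_0\rangle=W(0,a_1)-W(0,a_0). \tag{3.4}$$

*Step 2: a random control.* Let $B$ be a Brownian motion in $\mathbb R^n$, with filtration $(\mathcal G_t)$. Define $X$, $q$ and $\xi$ by

$$dX=K'_p(q,X)\,dt+\sqrt{2\varepsilon}\,dB,\quad X(0)=a^\varepsilon,\qquad q(t)=W_x(t,X(t)),\qquad \xi=q(T).$$

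By (3.3) and Itô's formula, $W_t(t,X(t))$ is a martingale and

$$dq=-K'_x(q,X)\,dt+\sqrt{2\varepsilon}\,W_{xx}\,dB. \tag{3.5}$$

Since $q$ and $K'_x(q,X)$ are bounded, the Itô isometry gives $\varepsilon\,\mathbb E\int_0^T|W_{xx}|^2dt\le C$. Hence

$$\mathbb E\int_0^T\varepsilon|\Delta W(t,X(t))|\,dt\le C\delta. \tag{3.6}$$

Let $S_\delta(\zeta)$ be the union of the sets $S(\zeta')$ over $|\zeta'-\zeta|\le\delta$. By Lemma 3.2, $\nabla K(\zeta)$ is a convex combination of vectors $\nabla H(\zeta',w)$ with $|\zeta'-\zeta|\le\delta$ and $w\in S(\zeta')$. Thus, for $p$ in a closed ball containing the range of $W_x$, there is a probability measure $\mu_\zeta$ on $S_\delta(\zeta)$ with

$$|\nabla K(\zeta)-\nabla\tilde H(\zeta,\mu_\zeta)|\le\omega(\delta). \tag{3.7}$$

Here $\omega$ is a modulus of continuity of $\nabla H$ for bounded $p$. The admissible pairs $(\zeta,\mu)$ form a closed set with nonempty compact sections, so $\mu_\zeta$ can be chosen Borel in $\zeta$.

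Put $m(t)=\mu_{(q(t),X(t))}$. Let $\mathbf x$ be the trajectory of $\mathbf m$ from $a^\varepsilon$, and let $\pi$ be the adjoint arc for $\nu=\xi\delta_T$. By (3.7) and Gronwall's inequality,

$$\mathbb E\|X-\mathbf x\|\le C(\omega(\delta)+\delta)\to0. \tag{3.8}$$

The matrix $F(t)=\tilde f'_x(x(t),m(t))$ is bounded and adapted. Therefore $\hat p(t)=\mathbb E[\pi(t)\mid\mathcal G_t]$ satisfies

$$\hat p(t)=\mathbb E\Big[\xi+\int_t^TF^\top\hat p\,dr\Bigm|\mathcal G_t\Big].$$

By (3.5), $q$ satisfies the same relation with integrand $K'_x(q,X)$. By (3.7) and (3.8), this integrand differs from $F^\top q$ by a term tending to $0$ in $L^1(dt\times\mathbb P)$. Another application of Gronwall's inequality gives

$$\sup_t\mathbb E|q(t)-\hat p(t)|\to0. \tag{3.9}$$

*Step 3: the tests.* Fix a test. In $\mathbb EI_1$ and $\mathbb EI_2$, the factors multiplying $\pi(t)$ are $\mathcal G_t$-measurable, so we may replace $\pi$ by $\hat p$. By (3.8) and (3.9), we may then replace $\hat p$, $x$ and $\dot x$ by $q$, $X$ and $\tilde f(X,m)$, with an error $o(1)$. For $w\in S_\delta(q,X)$ we have

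$$\langle q,D(X,w)\rangle\le C\delta,\qquad |H(q,X,w)-K(q,X)|\le C\delta.$$

The first inequality gives $\mathbb EI_1\le o(1)$. The second, with (3.2), (3.6) and the bound on $\varepsilon\Delta g_\varepsilon$, gives

$$\mathbb EI_2=\mathbb E\Big[\chi\int_{t_1}^{t_2}\big(W_t(T,X(T))-W_t(t,X(t))\big)dt\Big]+o(1).$$

The expectation on the right is zero by the martingale property.

*Step 4: the limit.* The triples $(a^\varepsilon,\mathbf m,\xi)$ lie in a fixed compact metric space, so they converge in law along a sequence $\varepsilon\to0$. By Lemma 3.1, the limit satisfies (2.5) and (2.6). Since $\pi(0)=\Phi(T,0)^\top\xi$ is a continuous function of the triple, (3.4) and (3.9) give (3.1).

It remains to show that $\xi\in\partial g(x(T))$ in the limit. Let $g^\circ$ be Clarke's directional derivative, which is upper semicontinuous. For $r>0$, the set

$$Z_r=\Big\{(y,\xi):\ \langle\xi,e\rangle\le\max_{|y'-y|\le r}g^\circ(y';e)\ \text{ for all }e\Big\}$$

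is closed. Before the limit, $\xi=g'_\varepsilon(X(T))$, so $(x(T),\xi)\in Z_r$ whenever $|X(T)-x(T)|+\delta\le r$. By (3.8), the limit pair lies in $Z_r$ almost surely. The intersection of the sets $Z_{1/k}$ is the graph of $\partial g$. □

*Proof of Theorem 2.1.* Let $d_{\mathcal A}$ and $d_{\mathcal B}$ be the distances to $\mathcal A$ and $\mathcal B$ in $C^n$. Consider the payoffs

$$J_s=J-(1-s)\,d_{\mathcal A}^2+s\,d_{\mathcal B}^2.$$

The game with payoff $J_0$ has value $c$. Indeed, $J_0\le J$, while the first player can stay arbitrarily close to $\mathcal A$, where $J_0\ge c$. Likewise $J_1\ge J$, while the second player can come arbitrarily close to $\mathcal B$, where $J_1\le c$. So the game with payoff $J_1$ also has value $c$. On the other hand,

$$\partial J_s/\partial s=d_{\mathcal A}^2+d_{\mathcal B}^2$$

vanishes only on $\mathcal A\cap\mathcal B$. To exploit this through Lemma 3.3, we approximate $J_s$ by terminal payoffs.

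*Step 1: an enlarged game.* Let $t_j=jT/N$, and let $e_0,\dots,e_N$ be the piecewise linear partition of unity with $e_j(t_j)=1$. For $j<N$, choose a smooth probability density $\varphi_j$ with compact support in $(t_j,t_{j+1})$. Put

$$\Lambda_N\mathbf x=\sum_{j<N}e_j\int_0^T\varphi_j(t)x(t)\,dt+e_N\,x(T).$$

Then $\|\Lambda_N\|\le1$, and $\Lambda_N\mathbf x\to\mathbf x$ uniformly on compact subsets of $C^n$.

Add to (1.1) the equations

$$\dot\tau=1,\qquad \dot y_j=\varphi_j(\tau)x\quad(j<N),\qquad \dot s=0,$$

and take the terminal payoff

$$G(x,\tau,y,s)=J_s\Big(\sum_{j<N}e_jy_j+e_Nx\Big).$$

The new equations contain no controls, so Hypothesis A still holds. Moreover, the saddle sets depend only on $x$ and on the $x$-component of the adjoint vector.

From the initial state $a_s=(x_0,0,0,s)$, the payoff is $J_s(\Lambda_N\mathbf x)$. Hence the values at $a_0$ and $a_1$ both tend to $c$ as $N\to\infty$. Lemma 3.3 yields a random extremal issuing from some $a_s$ with $0\le s\le1$. Denote its control by $\mathbf m$ and its terminal covector by $(\xi_x,\xi_\tau,(\xi_j)_{j<N},\xi_s)$.

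*Step 2: the multiplier.* Generalized gradients of $d_{\mathcal A}^2$ have norm at most $2d_{\mathcal A}$, and similarly for $\mathcal B$. The sum, product and chain rules (Clarke, 1983, Section 2.3) therefore show that, almost surely,

$$\xi_\tau=0,\qquad \xi_s=(d_{\mathcal A}^2+d_{\mathcal B}^2)(\Lambda_N\mathbf x),\qquad \xi_j=\int e_j\,d(\nu'+\nu''),\qquad \xi_x=\int e_N\,d(\nu'+\nu'')$$

for some measures satisfying

$$\nu'\in\partial J(\Lambda_N\mathbf x),\qquad \|\nu''\|\le2(d_{\mathcal A}+d_{\mathcal B})(\Lambda_N\mathbf x)\le3\sqrt{\xi_s}. \tag{3.10}$$

We shall not need a measurable choice of $\nu',\nu''$. The adjoint variables of $s$ and $y_j$ are constant in time. So (3.1) gives

$$\mathbb E\,\xi_s=\mathbb E\,(d_{\mathcal A}^2+d_{\mathcal B}^2)(\Lambda_N\mathbf x)\to0. \tag{3.11}$$

The $x$-component of the enlarged adjoint arc solves

$$\dot\pi=-\tilde H'_x(\pi,x,m)-\sum_{j<N}\varphi_j\xi_j,\qquad \pi(T)=\xi_x.$$

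It is therefore the arc (2.3) for the uniformly bounded random measure

$$\nu_N=\sum_{j<N}\xi_j\varphi_j(t)\,dt+\xi_x\delta_T=\Lambda_N^*(\nu'+\nu'').$$

Consequently $(\mathbf m,\nu_N)$ satisfies (2.5) for the original system.

*Step 3: the limit.* Pass to a subsequence along which $(\mathbf m,\nu_N)$ converges in law. By Lemma 3.1 the limit satisfies (2.5). By (3.11) it is carried by $\mathcal A\cap\mathcal B$.

Every point $(\mathbf m,\nu)$ in the support of the limit law is a limit of points $(\mathbf m_N,\Lambda_N^*(\nu'_N+\nu''_N))$ satisfying (3.10). Their trajectories satisfy $\Lambda_N\mathbf x_N\to\mathbf x\in\mathcal A\cap\mathcal B$, so $\|\nu''_N\|\to0$. Since $\Lambda_N$ tends strongly to the identity and $\nu_N'$ is bounded, $\nu'_N\to\nu$ weakly\*. The closedness of the generalized gradient (Clarke, 1983, Proposition 2.1.5) gives $\nu\in\partial J(\mathbf x)$. Thus the limit is a random extremal.

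*Step 4: the Hamiltonian.* Suppose that $J$ is terminal. Then $\nu'$ is concentrated at $T$, so $\sum_{j<N}|\xi_j|\le\|\nu''\|\le3\sqrt{\xi_s}$.

In the enlarged system, the product of the adjoint vector and the velocity is $\langle\pi,\dot x\rangle+R$, where

$$R=\pi_\tau+\sum_{j<N}\varphi_j\langle\xi_j,x\rangle.$$

The adjoint equation for $\pi_\tau$ gives $\dot R=\sum_{j<N}\varphi_j\langle\xi_j,\dot x\rangle$, and $R(T)=0$. Hence $|R|\le C\sqrt{\xi_s}$, with $C$ independent of $N$. The terminal value of the enlarged Hamiltonian is $\mathcal H(\xi_x,x(T))$, and $|\xi_x-\nu_N([0,T])|\le3\sqrt{\xi_s}$.

Relation (2.6) for the enlarged game now shows that the pair $(\mathbf m,\nu_N)$ satisfies

$$|\mathbb EI_2|\le C\,\mathbb E\sqrt{\xi_s}\to0$$

for each test. By Lemma 3.1, the limit satisfies (2.6). □

*Proof of Theorem 2.2.* If $\bar{\mathcal A}$ is optimal, so is every member of its level set. Condition C1 then follows from Theorem 2.1 with $\mathcal B=\{J\le c\}$.

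Now assume C1 and C2, and put $\bar c=\Gamma(\bar{\mathcal A})$. We claim first that $\bar c>\min_{\mathcal X}J$. Otherwise, almost every control of the extremal associated with $\bar{\mathcal A}$ minimizes $J$ over $\mathcal M$. The classical principle for relaxed controls (Clarke et al., 1998, Theorem 2.1, applied to $-g$) then gives

$$\langle\pi(t),\dot x(t)\rangle\le H(\pi(t),x(t),w)\quad\text{for all }w,\ \text{a.e.}$$

Take conditional expectations for a countable dense set of points $w$, and use (2.5). This yields $\mathcal H(p,x)\le\min_wH(p,x,w)$ a.e., contrary to C2.

Suppose that $\bar c<c$. Then some nonanticipative map $\alpha_1$ has guaranteed payoff greater than $\bar c$. By the claim and the density of ordinary controls, some constant map $\alpha_0$ has guaranteed payoff less than $\bar c$. Fix a probability measure $\mu_*$ with support $\mathbb U$, and form the measure-valued nonanticipative maps

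$$\beta_s[\mathbf v](t)=\lambda\mu_*+(1-\lambda)\big((1-s)\delta_{\alpha_0[\mathbf v](t)}+s\,\delta_{\alpha_1[\mathbf v](t)}\big).$$

Their trajectories depend continuously on $(\lambda,s)\in[0,1]^2$, uniformly in $\mathbf v$. Hence, for small $\lambda>0$, there is an $s$ for which the guaranteed payoff of $\beta_s$ is exactly $\bar c$. Let $\mathcal A$ be the closure of the set of its trajectories.

This set is a strategy. To see this, let $\mathbf y$ be the trajectory of $(\beta_s[\mathbf v],\mathbf v)$. On each interval $[t_k,t_{k+1})$ of a partition of step $h$, let the first player use a constant $u$, selected by a fixed rule, that minimizes $\langle x^1(t_k)-y^1(t_k),f^1(x(t_k),u)\rangle$. This defines an ordinary nonanticipative map, and

$$\tfrac d{dt}|x-y|^2\le C|x-y|^2+Ch.$$

Thus $\|\mathbf x-\mathbf y\|\le C\sqrt h$ for all $\mathbf v$, and $\mathcal A\in\mathcal L(\bar{\mathcal A})$.

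By weak\* compactness, every trajectory in $\mathcal A$ satisfies, for almost all $t$,

$$\dot x^1\in\lambda\tilde f^1(x,\mu_*)+(1-\lambda)\operatorname{co}f^1(x,\mathbb U).$$

For a random extremal carried by $\mathcal A$, condition (2.5) gives $\langle p^1,\dot x^1\rangle=\max_u\langle p^1,f^1(x,u)\rangle$ a.e. So the $\mu_*$-mean of the continuous function $\langle p^1,f^1(x,\cdot)\rangle$ equals its maximum. Since $\mu_*$ has full support, this function is constant on $\mathbb U$. This contradicts C2, and hence $\bar c=c$. □

## 4. A game with a Brownian adjoint vector

Identify $\mathbb R^4$ with $\mathbb C^2$, and put

$$\gamma(\theta)=\tfrac1{\sqrt2}\big(e^{i\theta},e^{2i\theta}\big),\qquad A(y_1,y_2)=(y_1,4y_2).$$

Then $|\gamma|=1$ and $\gamma''=-A\gamma$. Let $Q$ be the convex hull of this curve, and define

$$\sigma(y)=\max_\theta\langle\gamma(\theta),y\rangle,\qquad \ell(y)=\min_\theta\langle\gamma(\theta),y\rangle.$$

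Let $\rho$ be a smooth function that is positive on $(1,2)$ and zero elsewhere, and put $\tau(t)=\int_0^t\rho\,dr$. Consider on $[0,3]$ the game

$$\dot y=\rho(t)Ay+u+v,\qquad \dot z=1-u_0,\qquad y(0)=y_0,\quad z(0)=0, \tag{4.1}$$

$$|u|\le2,\quad \sigma(u)\le u_0\le2,\qquad |v|\le1,\qquad J=z(3)-|y(3)|^2.$$

The first player chooses $(u,u_0)$. The dynamics are linear, and the control sets are convex and compact. Hypotheses A and B hold once a clock is added to the state. The adjoint variable of $z$ equals $1$, and that of the clock does not enter the saddle point condition. From now on, $\pi$, $p$ and $\xi$ denote $y$-components.

THEOREM 4.1. *Let $|y_0|<1$. The value of the game (4.1) is $c=\ell(y_0)+\frac14$. For every random extremal with $\mathbb EJ=c$, and in particular for those of Theorem 2.1,*

$$p(t)=\gamma(\theta(t)),\qquad 0\le t<3,$$

*where the process $\theta(t)-\theta(0)$ has the law of $B(2\tau(t))$ for a standard real Brownian motion $B$. The control of the second player is $v(t)=-\gamma(\theta(t))$ a.e.*

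*Proof.* We first bound the value from above. On each interval $[t_k,t_{k+1})$ of a partition of step $h$, let the second player use $v=-\gamma_k$, where $\gamma_k=\gamma(\theta_k)$ and $\theta_k$ minimizes $\langle\gamma(\theta),y(t_k)\rangle$. The second derivative test gives $\langle A\gamma_k,y(t_k)\rangle\le0$. Also $\langle\gamma_k,u\rangle\le u_0$. Hence, on this interval,

$$\frac d{dt}\big(\langle\gamma_k,y\rangle+z\big)\le\rho(t)\langle A\gamma_k,y(t)\rangle\le Ch.$$

So $\ell(y)+z$ increases by at most $Ch^2$ in each step. Since $-|y|^2\le\frac14-|y|\le\frac14+\ell(y)$, it follows that

$$c\le\ell(y_0)+\tfrac14. \tag{4.2}$$

Now take any random extremal. The saddle value of $\langle p,u+v\rangle+1-u_0$ is

$$\Psi(p)=2\operatorname{dist}(p,Q)+1-|p|.$$

Since $|p|\le1+\operatorname{dist}(p,Q)$, we have $\Psi\ge\operatorname{dist}(\cdot,Q)\ge0$. Moreover, $\Psi$ vanishes exactly at the unit vectors of $Q$, that is, on the curve $\gamma$.

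We have $\xi=-2y(3)$, so $-|y(3)|^2=\langle\xi,y(3)\rangle+\frac14|\xi|^2$. Put $\bar p=\mathbb E\pi(0)$. Differentiating $\langle\pi,y\rangle+z$ and using (2.4) and (2.5), we obtain

$$\mathbb EJ=\langle\bar p,y_0\rangle+\tfrac14\mathbb E|\xi|^2+\mathbb E\int_0^3\Psi(p(t))\,dt.$$

On $[0,1]$ the arc $\pi$ is constant, so $\mathbb Ep(t)=\bar p$. Jensen's inequality gives

$$\langle\bar p,y_0\rangle\ge\ell(y_0)-|y_0|\operatorname{dist}(\bar p,Q)\ge\ell(y_0)-|y_0|\,\mathbb E\int_0^1\Psi(p)\,dt.$$

On $[2,3]$ we have $p(t)=\mathbb E[\xi\mid\mathcal F_t]$. Since $|p|^2\ge2|p|-1\ge1-2\Psi(p)$,

$$\tfrac14\mathbb E|\xi|^2\ge\tfrac14-\tfrac12\,\mathbb E\int_2^3\Psi(p)\,dt.$$

Combining these relations gives

$$\mathbb EJ\ge\ell(y_0)+\tfrac14+\min\big\{1-|y_0|,\tfrac12\big\}\,\mathbb E\int_0^3\Psi(p)\,dt. \tag{4.3}$$

By Theorem 2.1, an extremal with $\mathbb EJ=c$ exists. Hence (4.2) is an equality, and $\Psi(p)=0$ a.e. for every such extremal.

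The process $e^{\tau(t)A}p(t)=e^{\tau(3)A}\mathbb E[\xi\mid\mathcal F_t]$ is a right-continuous martingale. Therefore $p(t)=(Z(t),Z(t)^2)/\sqrt2$ for all $t<3$, where $|Z|=1$ and both $e^{\tau}Z$ and $e^{4\tau}Z^2$ are martingales.

These two martingales exclude jumps, by an argument like that of Wesołowski (1990) for the real line. For $r<t$ and $d=\tau(t)-\tau(r)$, the ratio $Z(t)/Z(r)$ has mean $e^{-d}$, and its square has mean $e^{-4d}$. Since $|e^{i\phi}-1|^4=6-8\cos\phi+2\cos2\phi$,

$$\mathbb E|Z(t)-Z(r)|^4=6-8e^{-d}+2e^{-4d}\le16d^2\le C(t-r)^2.$$

By Kolmogorov's criterion, $Z$ is continuous. Write $Z=e^{i\theta}$, where $\theta$ is a continuous semimartingale with quadratic variation $[\theta]$. By Itô's formula,

$$\frac{d(e^\tau Z)}{e^\tau Z}=i\,d\theta+d\tau-\tfrac12\,d[\theta].$$

The left side is the differential of a continuous local martingale. Its imaginary part shows that $\theta-\theta(0)$ is a local martingale. Its real part has finite variation and so vanishes, which gives $[\theta]=2\tau$. Lévy's characterization of Brownian motion now yields the law of $\theta-\theta(0)$.

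Finally, $|p|=1$, so $-p$ is the only minimizer of $\langle p,v\rangle$ on the unit ball. This identifies the second player's control. □

Thus, for every initial state with $|y_0|<1$, no optimal trajectory of (4.1) satisfies the classical maximum principle. Every adjoint process given by Theorem 2.1 is almost surely nowhere differentiable on $(1,2)$. In particular, the random extremals of that theorem cannot be restricted to finitely or countably many branches, or to adjoint vectors of bounded variation.
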